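# A short convergence proof for a learning model of oscillatory networks

Claude

*Autonomous unpublished manuscript*

### Abstract

A short proof is given of Nishii's convergence theorem for phase oscillators that learn from teacher signals. The theorem concerns slow learning at a stable phase lock, in a feedforward network with nondegenerate couplings and a teacher effect that has one attracting and one repelling phase. The frequencies and phases converge to those of the teacher, unless some phase converges to the repelling point. The proof rests on one identity: in each oscillator, the squared frequency error plus a multiple of the squared norm of the weights decreases at a rate equal to a sum of three squares. It needs no induction over the network and no separation between frequency learning and weight learning. The identity also gives a version without the steady-state approximation, provided that the locking rates stay above an explicit multiple of the learning rate.

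### Key words

coupled oscillators, learning rule, Liapunov function, central pattern generator

## 1 Introduction

Rhythmic movements such as walking and swimming are driven by central pattern generators, which are commonly modeled as networks of oscillators (Cohen et al., 1982; Grillner, 1985). The gait that such a network produces depends on its intrinsic frequencies and coupling weights. It is therefore natural to ask whether a local rule can find suitable values for them.

Doya and Yoshizawa (1992) studied the adaptive synchronization of neural and physical oscillators, and Ermentrout and Kopell (1994) showed how a teaching signal can be used to learn phase lags. Nishii (1998) introduced a rule that adjusts frequencies and weights together, and proved its convergence in feedforward networks. Later convergence results, such as those of Righetti et al. (2006) and Gushchin et al. (2016), concern different rules. The only proof of Nishii's theorem known to us is the original one. It first lets the frequencies converge and then computes the sensitivities of the phases to the weights from a triangular linear system. It concludes by induction over the oscillators, with one Liapunov function for the desired phase and another for the unstable phase.

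In this article we measure the size of the weights instead of the phase error. All reference to the other oscillators then disappears, and convergence follows from expanding a square. The whole proof is Appendix A. The other results of the article are supplements and are not used in it.

Combining a quadratic function of the parameters with Barbălat's lemma is a standard method of adaptive control (Slotine and Li, 1991; Farkas and Wegner, 2016, Example 10). Our contribution is the identity that makes this method apply to Nishii's rule.

## 2 Learning rule: A sum of three squares

We recall the model of Nishii (1998). Oscillator $i$, for $i=1,\dots,N$, has phase $\theta_i\in\mathbf S=\mathbf R/\mathbf Z$ and intrinsic frequency $\omega_i$. Its teacher has phase $\tilde\theta_i$, with $\dot{\tilde\theta}_i=\Omega$. It receives signals from a set $J_i\subseteq\{1,\dots,i-1\}$ of oscillators, through couplings with weights $w_{ij}^l$ and phase delays $\psi_{ij}^l$, $l=1,\dots,L_{ij}$.

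The effects of a coupling and of the teacher are given by $C^1$ functions $R,F:\mathbf S\to\mathbf R$, and $\epsilon_f>0$ is the strength of the teacher. Write

$$
x_i=\tilde\theta_i-\theta_i,\qquad u_i=\omega_i-\Omega,\qquad g_i=\epsilon_fF(x_i),
$$

$$
w_i=(w_{ij}^l)_{j,l},\qquad r_i=\big(R(\theta_j-\theta_i-\psi_{ij}^l)\big)_{j,l},\qquad R_i=w_i\cdot r_i .
$$

Thus $x_i$ is Nishii's $\tilde\phi_i$. The vectors $w_1,r_1$ are empty and $R_1=0$. Since $\theta_j-\theta_i$ differs from $x_i-x_j$ by a constant, $r_i$ is a function of $x_i$ and the $x_j$ with $j\in J_i$.

The phase dynamics $\dot\theta_i=\omega_i+R_i+g_i$ becomes

$$
\dot x_i=-(u_i+R_i+g_i), \tag{1}
$$

and the learning rule, with constants $\varepsilon,\gamma>0$, is

$$
\dot u_i=\varepsilon(R_i+g_i),\qquad \dot w_i=\varepsilon\gamma\,g_i\,r_i . \tag{2}
$$

For fixed parameters the Jacobian of (1) is triangular, with diagonal entries $-k_i$, where

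$$
k_i=\frac{\partial(R_i+g_i)}{\partial x_i}.
$$

We call $k_i$ the locking rate. Nishii's conditions are the following.

1. *Learning is slow, and the phases follow a stable locked solution with $\dot x_i\simeq0$.* As in the original proof (its eqs. (A.2) and (A.3), following Pineda, 1987), this means that (1) is replaced, for all $t\ge0$, by
$$
u_i+R_i+g_i=0,\qquad k_i>0. \tag{3}
$$
The locked phases drift as the parameters change. Of the requirement $\dot x_i\simeq0$ on this drift, we use only that $x_i$ is $C^1$ with bounded derivative.

2. *For each $i\ge2$ there is $j\in J_i$ such that $\sum_lR(\phi-\psi_{ij}^l)^2\ne0$ for all $\phi$.* In particular, $r_i$ never vanishes for $i\geq2$.

3. *$F$ has the sign of $\sin2\pi h$, where $h$ is an orientation-preserving $C^1$ diffeomorphism of $\mathbf S$ fixing $0$.* Put $x^*=h^{-1}(1/2)$. Then $F$ vanishes at $0$ and $x^*$, is positive on $(0,x^*)$, and is negative on $(x^*,1)$.

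**Theorem 1** (Nishii, 1998). *Under the rule (2) and conditions 1–3, for every $i$ we have $\omega_i\to\Omega$, and $x_i\to0$ unless $x_i\to x^*$.*

*The exceptional point $x^*$ is unstable in the following sense. If from some time on $\omega_i=\Omega$ and the $x_j$ with $j\in J_i$ are constant, then from that time $x_i$ either stays at $x^*$ or tends monotonically to $0$.*

**Remark.** The original proof sets $\omega_i=\Omega$ and $x_j=0$ for $j<i$ before it treats oscillator $i$. In that regime, the second paragraph of the theorem gives the exception in its original form, as a state that stays at the unstable point. The first paragraph keeps all transients and holds for every $\gamma>0$. The exception must then include states that tend to $x^*$, as Section 3.1 shows.

The proof uses the function

$$
V_i=u_i^2+\frac{|w_i|^2}{\gamma}. \tag{4}
$$

The same function lets us dispense with the approximation (3), once slow learning is given a quantitative meaning.

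**Theorem 2.** *Assume conditions 2 and 3, and put $\kappa=3\varepsilon\,(2+\gamma\max_{i,x}|r_i|^2)$. Along any solution of the full system (1), (2) on which $k_i>\kappa$ for all $i$ and all $t\ge0$, we have $\omega_i\to\Omega$, and each $x_i$ tends to $0$ or $x^*$. A stationary state at which all $k_i>\kappa$ and some $x_i=x^*$ is unstable in the sense of Liapunov.*

The proofs are in the appendices.

## 3 Examples

### 3.1 Learning with two sinusoidal oscillators

Take $N=2$, $R(\phi)=F(\phi)=\sin2\pi\phi$, and delays $0$ and $1/4$. Then $x^*=1/2$, $|r_2|=1$ and $|\partial r_2/\partial x_2|=2\pi$.

In this example condition 1 can be verified from the initial parameters. Suppose that

$$
M:=\max_i\sqrt{(1+\gamma)V_i(0)}<\epsilon_f/\sqrt2 .
$$

On the compact parameter set where $V_i\le V_i(0)$ for both $i$, we have $|u_i|+|w_i|\le M$. Hence $u_i+R_i+g_i$ has opposite signs at $x_i=\pm1/8$, and between these points $k_i\ge2\pi(\epsilon_f/\sqrt2-M)>0$. So (3) has a unique solution with both $|x_i|<1/8$, and it depends smoothly on the parameters. By (A.1) below, the parameters never leave this compact set. Condition 1 therefore holds for all time along this locked solution, and Theorem 1 gives $x_1,x_2\to0$.

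Next we show that a phase can tend to $x^*$ without staying there. Keep $u_1=x_1=0$, and consider the stationary state

$$
x_2=\tfrac12,\qquad u_2=0,\qquad w_2=c\,\partial r_2/\partial x_2,\qquad 2\pi c>\epsilon_f .
$$

Here $R_2=0$ and $k_2=2\pi(2\pi c-\epsilon_f)>0$. Near this state, (3) determines $x_2$, and (2) becomes a smooth system for $(u_2,w_2)$ in which $\dot u_2=-\varepsilon u_2$. Its linearization has the eigenvalue $-\varepsilon$, so the stable manifold theorem gives a nonstationary solution converging to the state. If $x_2$ stayed at $1/2$ from some time on, then $w_2$ and $u_2=-R_2$ would be constant, a contradiction.

### 3.2 Learning with all-to-all coupling and saturating weights

Nishii's model of the lamprey uses all-to-all coupling and weights $w_{ij}^l=W(s_{ij}^l)$, where the learned variables obey $\dot s_i=\varepsilon\gamma g_ir_i$. Let $W$ be continuous and increasing with $W(0)=0$, and replace (4) by

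$$
V_i=u_i^2+\frac2\gamma\sum_{j,l}\int_0^{s_{ij}^l}W(s)\,ds\ \ge0 .
$$

The second term again has derivative $2\varepsilon g_iR_i$. The first part of Appendix A thus applies unchanged, and it makes no use of the coupling graph.

Consequently, on any graph, the balance $u_i+R_i+g_i=0$, bounded phase velocities and condition 3 imply that $\omega_i\to\Omega$ and that each $x_i$ tends to $0$ or $x^*$. This concerns couplings that are functions of phase differences, such as exactly averaged ones. We make no claim about the instability of $x^*$ in recurrent networks.

## 4 Discussion

The phase error of an oscillator changes whenever a weight upstream of it changes. A Liapunov function built from that error therefore calls for sensitivities and induction. In the derivative of (4), the rest of the network enters only through the number $R_i$, which the balance (3) ties to the oscillator's own $u_i$ and $g_i$.

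There is a simple reason why the weights shrink. When $u_i=0$, (2) and (3) give $\dot w_i=-\varepsilon\gamma(w_i\cdot r_i)r_i$. This is the rule of Widrow and Hoff (1960) with target output zero.

The proof also separates the roles of the hypotheses. Convergence uses the balance, the bounded drift and the fact that $F$ has finitely many zeros. Condition 2, the sign of $F$ and the positivity of $k_i$ serve only to decide which zero repels.

## Appendix A Proof of Theorem 1

We use one elementary fact, Barbălat's lemma (Barbălat, 1959; Farkas and Wegner, 2016, Theorem 1), in this form: *a nonnegative Lipschitz function with finite integral over $[0,\infty)$ tends to zero.* Indeed, if the function has Lipschitz constant $L>0$ and value $a$ at time $t$, its integral over $[t,\infty)$ is at least $a^2/(2L)$.

First we prove convergence. By (2), and because $(u_i+R_i+g_i)^2=0$ by (3),

$$
\dot V_i=2\varepsilon\,(u_iR_i+u_ig_i+g_iR_i)=-\varepsilon\,(u_i^2+R_i^2+g_i^2). \tag{A.1}
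$$

Since $V_i\ge0$, it follows that $\int_0^\infty g_i^2\,dt\le V_i(0)/\varepsilon$. The function $g_i^2=\epsilon_f^2F(x_i)^2$ is Lipschitz in time, since $\dot x_i$ is bounded. Hence $F(x_i)\to0$. As $x_i$ is continuous and $F$ has just two zeros on the circle, $x_i$ tends to $0$ or to $x^*$. Also, (2) and (3) give $\dot u_i=-\varepsilon u_i$, so $\omega_i\to\Omega$.

Second we prove that $x^*$ repels, by a direct form of the sign argument in Nishii's eq. (A.9). Suppose that $u_i=0$ and that the $x_j$ with $j\in J_i$ are constant. For $i=1$, (3) reads $F(x_1)=0<F'(x_1)$, so $x_1=0$. For $i\ge2$, differentiating $R_i+g_i=0$ in time gives $k_i\dot x_i+\dot w_i\cdot r_i=0$, that is,

$$
\dot x_i=-\frac{\varepsilon\gamma\epsilon_f|r_i|^2}{k_i}\,F(x_i). \tag{A.2}
$$

The fraction is continuous and positive by conditions 1 and 2. By condition 3, $x_i$ therefore stays at a zero of $F$, or moves monotonically away from $x^*$ toward $0$. In the latter case its limit is $0$, by the first part. ∎

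## Appendix B Proof of Theorem 2

Put $v_i=\dot x_i$ and $D_i=u_i^2+R_i^2+g_i^2$. With (1) in place of (3), the identity (A.1) becomes

$$
\dot V_i=\varepsilon\,(v_i^2-D_i). \tag{B.1}
$$

Differentiating (1) gives

$$
\dot v_i=-k_iv_i-p_i-q_i,\qquad
p_i=\sum_{j\in J_i}\frac{\partial R_i}{\partial x_j}\,v_j,\qquad
q_i=\varepsilon\big(R_i+g_i+\gamma|r_i|^2g_i\big). \tag{B.2}
$$

The choice of $\kappa$ gives $q_i^2\le\kappa^2D_i/9$. Since $R'$ is bounded and $|w_i|^2\le\gamma V_i$, we also have $p_i^2\le CV_i\sum_{j<i}v_j^2$ for a constant $C$.

First we prove convergence. From (B.2) and $k_i>\kappa$,

$$
\frac{d}{dt}v_i^2\le-2\kappa v_i^2+2|v_i|\,|p_i+q_i|\le-\kappa v_i^2+\frac2\kappa\,(p_i^2+q_i^2).
$$

As is usual for systems with two time scales (Saberi and Khalil, 1984), we add a multiple of this fast term to $V_i$. With $E_i=V_i+2\varepsilon v_i^2/\kappa$, (B.1) yields

$$
\dot E_i\le-\varepsilon\Big(v_i^2+\frac59D_i\Big)+\frac{4\varepsilon C}{\kappa^2}\Big(\sum_{j<i}v_j^2\Big)E_i . \tag{B.3}
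$$

Suppose that $v_j^2$ is integrable on $[0,\infty)$ for all $j<i$, which is vacuous for $i=1$. Gronwall's inequality shows that $E_i$ is bounded. Integrating (B.3) then shows that $v_i^2$ and $D_i$ are integrable. By induction these statements hold for every $i$.

In particular $u_i$, $w_i$ and $v_i$ are bounded, so $u_i^2$ and $g_i^2$ are Lipschitz in time. Both tend to zero by Barbălat's lemma. Thus $\omega_i\to\Omega$, and $x_i$ tends to $0$ or $x^*$.

Second we prove instability, by the classical energy argument for a damped system at a maximum of its potential (see Rouche et al., 1977). Take a stationary state as in the theorem, with $x_i=x^*$. Since $F'(x^*)\le0<k_1$, we have $i\ge2$. By (1) and (2), $u_i=R_i=g_i=0$ at this state.

We perturb only oscillator $i$. The oscillators $j<i$ then remain at rest, so $p_i=0$ and $r_i$ is a function of $x_i$ alone. Near $x^*$ define

$$
U(x)=\varepsilon\gamma\epsilon_f\int_{x^*}^{x}|r_i(s)|^2F(s)\,ds,\qquad
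H=\tfrac12(u_i^2+v_i^2)+U(x_i).
$$

By conditions 2 and 3, $U(x)<0$ for $x\ne x^*$ near $x^*$. Since $R_i+g_i=-(u_i+v_i)$, eqs. (2) and (B.2) read

$$
\dot u_i=-\varepsilon(u_i+v_i),\qquad
\dot v_i=-k_iv_i+\varepsilon(u_i+v_i)-U'(x_i).
$$

Fix a small neighborhood of the stationary state on which all locking rates exceed $\kappa$ and $x_i$ is bounded away from $0$. Because $\kappa>\varepsilon$, in this neighborhood

$$
\dot H=-\varepsilon u_i^2-(k_i-\varepsilon)v_i^2\le0 .
$$

Start with $u_i=0$ and with $x_i\ne x^*$ arbitrarily close to $x^*$. Subtract the small vector $(R_i+g_i)r_i/|r_i|^2$ from $w_i$, so that $v_i(0)=0$. Then $H(0)<0$.

If this solution remained in the neighborhood, the first part would give $x_i\to x^*$, and hence $U(x_i)\to0$. This contradicts $U(x_i)\le H\le H(0)<0$. The solution therefore leaves the neighborhood, and the stationary state is unstable. ∎

## References

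- Barbălat, I. (1959). Systèmes d'équations différentielles d'oscillations non linéaires. *Revue de Mathématiques Pures et Appliquées*, 4:267–270.
- Cohen, A. H., Holmes, P. J., and Rand, R. H. (1982). The nature of the coupling between segmental oscillators of the lamprey spinal generator for locomotion: a mathematical model. *Journal of Mathematical Biology*, 13:345–369.
- Doya, K. and Yoshizawa, S. (1992). Adaptive synchronization of neural and physical oscillators. In *Advances in Neural Information Processing Systems 4*. Morgan Kaufmann.
- Ermentrout, G. B. and Kopell, N. (1994). Learning of phase lags in coupled neural oscillators. *Neural Computation*, 6:225–241.
- Farkas, B. and Wegner, S.-A. (2016). Variations on Barbălat's lemma. *American Mathematical Monthly*, 123:825–830. arXiv:1411.1611.
- Grillner, S. (1985). Neurobiological bases of rhythmic motor acts in vertebrates. *Science*, 228:143–149.
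- Gushchin, A., Mallada, E., and Tang, A. (2016). Phase-coupled oscillators with plastic coupling: synchronization and stability. arXiv:1602.07012.
- Nishii, J. (1998). A learning model for oscillatory networks. *Neural Networks*, 11:249–257.
- Pineda, F. J. (1987). Generalization of back-propagation to recurrent neural networks. *Physical Review Letters*, 59:2229–2232.
- Righetti, L., Buchli, J., and Ijspeert, A. J. (2006). Dynamic Hebbian learning in adaptive frequency oscillators. *Physica D*, 216:269–281.
- Rouche, N., Habets, P., and Laloy, M. (1977). *Stability Theory by Liapunov's Direct Method*. Springer.
- Saberi, A. and Khalil, H. (1984). Quadratic-type Lyapunov functions for singularly perturbed systems. *IEEE Transactions on Automatic Control*, 29:542–550.
- Slotine, J.-J. E. and Li, W. (1991). *Applied Nonlinear Control*. Prentice Hall.
- Widrow, B. and Hoff, M. E. (1960). Adaptive switching circuits. *IRE WESCON Convention Record*, part 4:96–104.
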